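# Mean-Payoff Learning under Omega-Regular Constraints: What Must Be Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategies that learn a near-optimal mean payoff along a single run of an unknown Markov decision process (MDP), where the run must satisfy a parity objective surely or almost surely. Křetínský, Pérez and Raskin constructed such strategies from three pieces of prior knowledge: the support of the transition function, a lower bound on its nonzero probabilities, and a bound on the rewards.

(i) We prove both of their main theorems without knowledge of the support, and under a weaker condition on the probabilities. Our strategies are model-free. The almost-sure one uses a number of memory bits nearly linear in the number of state-action pairs.

(ii) For an arbitrary class of MDPs, we give a necessary and sufficient condition for learnability under each constraint. The conditions are decidable for semialgebraic classes.

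We deduce that the reward bound can be dropped as well. When the support is known, the probability bound can be dropped under an almost-sure constraint, but not under a sure constraint and not with finite memory.

## 1 Introduction

**Learning while staying correct.** A controller that learns in operation has only one run. It must use this run to discover which behaviour pays well, and the same run must meet its specification. For safety specifications it is enough to forbid dangerous actions. A parity specification also limits what may happen infinitely often, so some experiments must eventually stop for good. What can be learned then depends on what is known at the start.

**Problem statement.** Křetínský, Pérez and Raskin [14] posed this problem for the mean payoff. Their learner knows the support of the MDP and a lower bound $\pi_{\min}$ on its nonzero probabilities, and rewards lie in $[0,1]$. The parity objective is assumed to be enforceable from every state.

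Their main results [14, Thms. 16 and 21] provide a strategy that wins surely and a finite-memory strategy that wins almost surely. Conditioned on ending in any given maximal end component, each is $\varepsilon$-optimal for that component with probability at least $1-\gamma$. They leave open whether the three assumptions can be relaxed, and whether model-free strategies can give the same guarantees. We answer both questions.

**Contributions.** (i) Both theorems hold with strategies that do not depend on the support (Thm. 5). In particular, one strategy satisfies the parity objective on every run of every MDP, over the given states and actions, in which this is possible. The bound $\pi_{\min}$ is needed only on enough transitions to keep certain components connected, and a wrong bound never endangers the parity objective. The strategies store no transitions and estimate no transition probabilities.

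(ii) We model prior knowledge as an arbitrary class of MDPs and characterize the classes that can be learned under each constraint (Thm. 8). Learnability is decidable for classes given by polynomial inequalities, such as interval and parametric MDPs (Cor. 9). The characterization also removes the reward bound (Cors. 10 and 11) and identifies the strongly connected supports for which sure learning needs a probability bound (Cor. 12).

The table summarizes the roles of the first two assumptions. The negative entries are Proposition 13.

| Known in advance | Sure | Almost sure, finite memory | Almost sure |
|---|---|---|---|
| support and $\pi_{\min}$ | yes [14] | yes [14] | yes [14] |
| $\pi_{\min}$ only | **yes** (Thm. 5) | **yes** (Thm. 5) | **yes** (Thm. 5) |
| support only | **no** | **no** | **yes** (Cor. 11) |
| neither | **no** | **no** | **no** |

**Example: a rare transition.** The MDP $M_x$ has states $q_1,\dots,q_4$, where $q_i$ has priority $i$. From $q_1$ one can move to any other state, and action $b$ leads from each of these back to $q_1$. Action $a$ loops at $q_4$ and leads from $q_2$ to $q_3$. From $q_3$ it leads to $q_2$ with probability $x$ and loops otherwise. Playing $a$ at $q_2$ or $q_3$ earns 1, and everything else earns 0.

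If $x>0$, playing $a$ forever from $q_3$ earns 1 and wins almost surely. If $x=0$, the learner must settle in $q_4$. A learner who knows that $x>0$ can wait for $q_2$ indefinitely under an almost-sure constraint. Under a sure constraint it must eventually give up on the run where $q_2$ never comes, and it cannot tell when to do so. Knowing that $x=0$ or $x\ge\pi_{\min}$ resolves this, although it does not reveal the support.

**Related works.** The closest work is [14]. Sure parity constraints in known MDPs are studied in [3, 6]. From these three papers we take the use of growing deadlines, backed by a winning strategy.

Finite-memory mean-payoff learning without a parity constraint is developed in [13], including partial knowledge of the topology. Statistical analysis from $\pi_{\min}$ without the support appears in [7, 1], where the sampled runs need not meet a specification. Kazemi et al. [12] give model-free algorithms that combine omega-regular and mean-payoff objectives, with convergence guarantees for the learned strategy. The constrained problems in [18, 19] use a simulator. Rare transitions are a known obstacle to learning and certifying temporal properties [4, 20, 2], and the example above is of that kind.

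Two of our tools come from other fields. The acceptance rule in Sect. 3 is a rejection-sampling form of the exponential mechanism [15]. Theorem 8 is inspired by Cover [8] and by Dembo and Peres [9], who use countable unions of closed sets to characterize hypotheses that can be tested with finitely many errors. In our setting the chosen hypothesis determines which data keep arriving. In the sure case, moreover, the choices must stabilize on every run.

**Structure of the paper.** Sect. 2 fixes notation. Sect. 3 removes the support. Sect. 4 gives the characterization, and Sect. 5 draws its consequences. Proofs that are sketched or omitted there are given in full in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the total-variation distance.

### 2.1 Arenas and models

**Definition 1 (Arenas and models).** An *arena* consists of finite sets $Q$ of states and $A$ of actions, nonempty sets $\alpha(q)\subseteq A$ of available actions, and priorities $p:Q\to\mathbb N$. Its set of *pairs* is $P=\{(q,a):a\in\alpha(q)\}$.

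A *model* $M$ assigns a distribution $\delta_M(e)$ on $Q$ to each pair $e$. Its *transitions* are the $(e,q')$ with $\delta_M(q'|e)>0$, and they form its *support*. Each transition has a reward $r_M(e,q')\in\mathbb R$. The model is *normalized* if all rewards lie in $[0,1]$.

The arena is fixed and known, with $n=|Q|$ and $m=|P|$. The model is unknown.

A *strategy* maps each history of states, actions and rewards to a distribution over available actions. It has *finite memory* if it is implemented by a finite Mealy machine that updates deterministically on each observed step and may randomize its output. *Uniform play* chooses uniformly among the available actions.

**Parity and mean payoff.** A run satisfies the parity objective if the least priority seen infinitely often is even. Its mean payoff $\mathrm{MP}$ is the lower limit of its average rewards. We write $\mathrm{Inf}$ for the set of pairs it plays infinitely often.

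A strategy *wins surely* in $M$ if, from every state, all runs consistent with it satisfy the parity objective. It *wins almost surely* if, from every state, they do so with probability 1. A model is *surely good* or *almost-surely good* if it has a strategy of the respective kind.

### 2.2 End components and values

For $C\subseteq P$, let $Q_C$ be the set of states occurring in $C$. A nonempty $C$ is an *end component* (EC) if its transitions stay in $Q_C$ and connect $Q_C$ strongly. It is *good* (a GEC) if the least priority in $Q_C$ is even. Maximal ECs (MECs) have disjoint sets of states. A MEC is *weakly good* if it contains a GEC. By an SCC we mean a strongly connected component of the graph of all transitions.

Let $\mathrm{Val}_M(C)$ be the optimal expected mean payoff when only pairs of the EC $C$ are played. It does not depend on the initial state in $Q_C$, and hence is monotone in $C$. For $h:Q_C\to\mathbb R$ and $e\in C$ put
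$$L^M_h(e)=\sum_{q'}\delta_M(q'|e)\,\bigl(r_M(e,q')+h(q')\bigr).$$
We use three classical facts.

- **(F1)** Under any strategy, $\mathrm{Inf}$ is almost surely an EC [5, Thm. 10.120].
- **(F2)** In a surely-good model, some memoryless deterministic strategy wins surely [10].
- **(F3)** For every EC $C$ there is $h$ with $\mathrm{Val}_M(C)+h(q)=\max_{(q,a)\in C}L_h^M(q,a)$ for all $q\in Q_C$ [16, Ch. 9].

For a memoryless strategy $\mu$ that plays only pairs of $C$, let $u^M_H(\mu)$ be the minimum, over initial states in $Q_C$, of the expected average of the first $H$ rewards.

**Lemma 2.** *Let $C$ be an EC of $M$.*

1. *Suppose $L^M_h(q,a)\le g+h(q)$ for all $(q,a)\in C$. Then, under any strategy, almost all runs with $\mathrm{Inf}\subseteq C$ have $\mathrm{MP}\le g$. The least $g$ for which such an $h$ exists is $\mathrm{Val}_M(C)$.*
2. *Following $\mu$ from a state of $Q_C$ gives $\mathrm{MP}\ge u^M_H(\mu)$ almost surely, for every $H$.*

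**Robust strategies.** Given $\pi\in(0,1]$, a transition is *heavy* if its probability is at least $\pi$. An EC is *$\pi$-connected* if its heavy transitions connect it strongly.

A *selector* of $C\subseteq P$ is a map $f$ with $(q,f(q))\in C$ for all $q\in Q_C$. At state $q$, the strategy $\mu_{C,f,\eta}$ plays $f(q)$ with probability $1-\eta$. With probability $\eta$ it plays a uniformly chosen pair of $C$ at $q$.

**Lemma 3.** *Let $C$ be a $\pi$-connected EC of a model $X$, with rewards in an interval of length $\Lambda$, and let $D=\lceil n\pi^{-n}\rceil$. There is a selector $f$ of $C$ with the following property. Let $\eta\in(0,1]$, and let $M$ have the same transitions and rewards as $X$ on $C$, with $\|\delta_M(e)-\delta_X(e)\|\le\eta$ for all $e\in C$. Then for all $H\ge1$,*
$$|\mathrm{Val}_M(C)-\mathrm{Val}_X(C)|\le\eta\Lambda(D+1),$$
$$u^M_H(\mu_{C,f,\eta})\ge \mathrm{Val}_M(C)-3\eta\Lambda(D+1)-\Lambda D/H .$$

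## 3 Learning for MP without the Support

### 3.1 The case of the parity objective alone

The sure strategy of [14] falls back on a winning strategy computed from the support. We first show that the support is not needed for this.

**Lemma 4.** *There is a strategy $\sigma_{\rm par}$, depending only on the arena, that wins surely in every surely-good model.*

*Proof.* List the memoryless deterministic strategies cyclically. Follow the current one until, since its adoption, the least priority on the walk between two consecutive visits to some state has been odd. Then adopt the next one.

A surely winning memoryless strategy never produces such a walk, because the walk could be repeated forever. By (F2), every run therefore has finitely many switches. If a run violated the parity objective, a recurring state of least priority would cause a further switch after the last one. ∎

### 3.2 The general case

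**Yardstick.** For a weakly good MEC $S$ let
$$V_M(S)=\max\{\mathrm{Val}_M(C): C\subseteq S\text{ is a GEC}\}.$$
By (F1) and Lemma 2, an almost-surely winning strategy has $\mathrm{MP}\le V_M(S)$ on almost all runs that end in $S$, even if it knows $M$. Hence $V_M(S)$ is at least each of the yardsticks $\mathbf{sVal}$ and $\mathbf{asVal}$ of [14].

The guarantee we want, for all initial states and all weakly good MECs $S$, is
$$\mathbb P\bigl[\mathrm{Inf}\subseteq S\text{ and }\mathrm{MP}<V_M(S)-\varepsilon\bigr]\le\gamma\cdot\mathbb P[\mathrm{Inf}\subseteq S].\tag{G}$$

Call a model *$\pi$-connected* if its maximal GECs are $\pi$-connected and each of its SCCs is strongly connected by heavy transitions. This holds when all transitions have probability at least $\pi$. In general, a $\pi$-connected model may have transitions of arbitrarily small probability.

**Learning strategies.** We define $\sigma_{\rm sure}$ and $\sigma_{\rm as}$ from the arena and from rational $\pi\in(0,1]$ and $\varepsilon,\gamma\in(0,1)$. Put
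$$J=\lceil 6/\varepsilon\rceil,\qquad D=\lceil n\pi^{-n}\rceil,\qquad \eta=\frac1{3J(D+1)},\qquad H=JD,$$
$$c=(\pi/|A|)^{(m+3)n},\qquad K=\lceil 16/(\gamma c)\rceil .$$
Let $N$ and $R$ be the least positive integers with
$$n\exp(-2N/J^2)\le K^{-J},\qquad n(1-c/4)^R\le\gamma cK^{-J}/8,$$
and put
$$W=n\bigl\lceil(|A|/\pi)^n\ln(4nN+4)\bigr\rceil,\qquad W'=n\bigl\lceil(|A|/(\eta\pi))^n\bigr\rceil .$$

Observed rewards are rounded down to multiples of $1/J$. Both strategies play in *rounds*. A round has a *level* $\ell\in\{0,\dots,J\}$ and four phases.

1. **Propose.** Play uniformly for $3n+mn$ steps. Let $C$ be the set of pairs played in the last $mn$ steps, and let $f(q)$ be the first action played at $q$ in those steps. Abort the round unless both of the following hold:
   - the least priority in $Q_C$ is even;
   - within the first $3n$ steps, the run was in $Q_C$ and, then or later, in the starting state of the round.

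   From now on, abort as soon as the current state is outside $Q_C$. Write $\mu=\mu_{C,f,\eta}$.

2. **Score.** Choose $q^\circ\in Q_C$, with at least two available actions if possible. For each $q\in Q_C$ in turn, beginning with $q^\circ$, do the following $N$ times: go to $q$, then follow $\mu$ for $H$ steps (a *trial*). Finally, go to $q^\circ$.

   To "go to" a state means to play uniformly within $C$ until it is reached, aborting after $W$ steps. Let $\hat u$ be the minimum over $q$ of the average reward in the trials from $q$, and let $j=\lfloor J\hat u\rfloor$.

3. **Decide.** If $q^\circ$ has only one available action, play it. Otherwise play $f(q^\circ)$ with probability $\min\{1,K^{j-\ell}\}$; with the remaining probability, play a fixed other action and abort.

4. **Commit.** Follow $\mu$ forever. The strategy $\sigma_{\rm sure}$ divides this phase into windows of lengths $2W',3W',4W',\dots$. It aborts if a window contains no visit to a state of least priority in $Q_C$.

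The strategy $\sigma_{\rm as}$ starts a new round after each abort, always at level $J$.

The strategy $\sigma_{\rm sure}$ follows a *schedule*: $R$ rounds at each of the levels $J,J-1,\dots,0$, and then $\sigma_{\rm par}$. The schedule is restarted whenever a state is visited for the first time in the run. The restart is immediate if $\sigma_{\rm par}$ is being followed. Otherwise it takes place when the current round is aborted.

**Theorem 5.** *For every normalized model $M$ the following hold.*

1. *If $M$ is surely good, then $\sigma_{\rm sure}$ wins surely. If $M$ is almost-surely good, then $\sigma_{\rm as}$ wins almost surely.*
2. *If $M$ is $\pi$-connected, then both strategies satisfy (G).*

*Moreover, $\sigma_{\rm as}$ has a finite memory of*
$$O\bigl(m+n\log(2|A|/\pi)+\log(1/\varepsilon)+\log\log(4/\gamma)\bigr)\text{ bits.}$$

*Proof sketch (full proof in Appendix B).* The learner cannot tell which actions leave a MEC $S$. So $\mathbb P[\mathrm{Inf}\subseteq S]$ may be tiny, and a small absolute probability of error does not give (G).

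Instead we compare two probabilities within each round. A best GEC of $S$ is proposed with probability at least $c$. Unless the level is low, phase 3 makes any clearly worse candidate about $K$ times less likely to be accepted. Summing over rounds gives (G). The schedule bounds the number of rounds on every run, and it descends slowly enough that low levels contribute little. ∎

Taking $\pi=\pi_{\min}$ gives Theorems 16 and 21 of [14], with a single strategy for all supports. The goodness hypotheses are those of [14], and they are necessary for item 1. When the support is known, they can be enforced beforehand by deleting losing states.

## 4 Learning for MP with Arbitrary Prior Knowledge

We now represent prior knowledge by an arbitrary set $\mathcal K$ of models, not necessarily normalized.

**Yardstick.** A run is *$\varepsilon$-successful* in $M$ if $\mathrm{Inf}$ lies in a weakly good MEC $S$ and $\mathrm{MP}\ge V_M(S)-\varepsilon$.

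**Definition 6 (Learnability).** The class $\mathcal K$ is *surely learnable* if for all $\varepsilon,\gamma\in(0,1)$ there is one strategy that, in every $M\in\mathcal K$, wins surely and is $\varepsilon$-successful with probability at least $1-\gamma$ from every state. *Almost-sure learnability* is defined in the same way with almost-sure winning.

For models that consist of a single EC, this is exactly (G). For other models it is (G) summed over the MECs.

**What the learner sees.** For $B\subseteq Q$, let $P_B$ be the set of all pairs at states of $B$. A *shape* is a triple $s=(B,T,r)$ such that:

- $B$ is nonempty;
- $T\subseteq P_B\times B$ gives every pair of $P_B$ a successor and connects $B$ strongly;
- $r:T\to\mathbb R$.

A shape is thus a set of observations that looks like a bottom SCC. Let $\Delta_s$ be the set of models on $B$ with support $T$ and rewards $r$. They all have the same GECs, which we call the GECs of $s$.

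A model $M$ *extends* $s$ if every element of $T$ is a transition of $M$ with the same reward. For $X\in\Delta_s$ put
$$d(X,M)=\max_{e\in P_B}\|\delta_X(e)-\delta_M(e)\|.$$
The same formula defines a metric on $\Delta_s$. Let $\mathcal K_s$ be the set of $X\in\Delta_s$ with $d(X,M)=0$ for some $M\in\mathcal K$ extending $s$. These are the bottom SCCs of shape $s$ that really occur in $\mathcal K$.

**Definition 7 (Decoys and reliable sets).** Let $X\in\Delta_s$ and let $C$ be a GEC of $s$. An *$\varepsilon$-decoy* for $(X,C)$ is a model $M\in\mathcal K$ extending $s$ such that

- $\delta_M(e)=\delta_X(e)$ for all $e\in C$, and
- $\mathrm{Val}_M(C)<V_M(S)-\varepsilon$, where $S$ is the MEC of $M$ containing $C$.

A set $F\subseteq\Delta_s$ is *$\varepsilon$-reliable* if it is closed in $\Delta_s$ and there are a GEC $C$ of $s$ and a radius $\rho>0$ with the following property: for all $X\in F$, every $\varepsilon$-decoy $M$ for $(X,C)$ has $d(X,M)\ge\rho$.

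In a decoy, settling in $C$ is a mistake that no observation inside $C$ can reveal.

**Theorem 8.**

1. *A class $\mathcal K$ of almost-surely-good models is almost-surely learnable if and only if, for every $\varepsilon\in(0,1)$ and every shape $s$, countably many $\varepsilon$-reliable sets cover $\mathcal K_s$.*
2. *A class $\mathcal K$ of surely-good models is surely learnable if and only if, for every $\varepsilon\in(0,1)$ and every shape $s$ extended by a member of $\mathcal K$, countably many $\varepsilon$-reliable sets cover $\Delta_s$.*

The two constraints differ only in what has to be covered. Almost-sure learning must cover the components that can be true. Sure learning must cover all those that an unlucky run can imitate.

*Proof sketch (full proof in Appendix C).* Given a learner, consider the models in which it stays in $C$ from time $k$ on with probability at least $2\gamma$. They form a reliable set, and these sets give the cover.

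Given a cover, the learner tries its sets one after another. It maintains a shrinking compact confidence region, and abandons a set when the region no longer meets it. By compactness, either the region becomes empty or some point remains in it forever. In the first case the learner falls back on a strategy from Sect. 3. In the second, a set containing that point is never abandoned. No probability bound has to be given, because a transition observed within $t$ steps is unlikely to have probability far below $1/t$. ∎

View a model as a real vector of probabilities and rewards, with reward 0 outside its support. A class is *semialgebraic* if it is defined by a first-order formula over $(\mathbb R,+,\cdot,<)$ with rational constants.

**Corollary 9.** *For semialgebraic $\mathcal K$, each covering condition in Theorem 8 holds if and only if $\{X\}$ is $\varepsilon$-reliable for every $X$ to be covered. Sure and almost-sure learnability of semialgebraic classes are decidable.*

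## 5 Learning for MP without Reward or Probability Bounds

The corollaries in this section are proved in Appendix D.

### 5.1 The case of unbounded rewards

**Corollary 10.** *Fix $\pi>0$. The class of all surely-good models with transition probabilities at least $\pi$ and arbitrary real rewards is surely learnable. The corresponding class of almost-surely-good models is almost-surely learnable.*

### 5.2 The case of a known support

Under an almost-sure constraint, the support alone is enough.

**Corollary 11.** *Let $T$ be the support of an almost-surely-good model. For all $\varepsilon,\gamma\in(0,1)$, one strategy wins almost surely and satisfies (G) in all models with support $T$, whatever their probabilities and real rewards.*

Under a sure constraint, the answer depends on the support. Given a support $T$ and a shape $(B,T',r)$ with $T'\subseteq T$, call a pair *intact* if it lies in $P_B$ and has the same successors in $T'$ as in $T$.

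**Corollary 12.** *Let $T$ be the support of a strongly connected surely-good model. The class of normalized models with support $T$ is surely learnable if and only if, for every shape $(B,T',r)$ with $T'\subseteq T$, at least one of the following holds:*

- *(a) some GEC of $T'$ contains a pair that is not intact;*
- *(b) every GEC of $T$ consists of intact pairs.*

**Optimality.** The negative entries in the table of Sect. 1 already hold for small, strongly connected, normalized models.

**Proposition 13.**

1. *The class $\{M_x:0\le x\le 1/2\}$ from Sect. 1 is not almost-surely learnable.*
2. *The class $\{M_x:0<x\le1/2\}$, whose members are surely good and share one support, is not surely learnable.*
3. *There are models $M'_y$, $0<y<1$, with a common support, each a single GEC of value 1, with the following property. For every finite-memory strategy that wins almost surely in them, there is a constant $\lambda$ such that $\mathrm{MP}\le\lambda y$ almost surely in $M'_y$.*

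*Proof.* Let $s$ be the shape of $M_0$. Its only GEC is the loop $C$ at $q_4$, of value 0. For $x>0$, the model $M_x$ extends $s$ and has a GEC of value 1. It is thus a $\frac12$-decoy for $(M_0,C)$ at distance $x$. So $M_0$ lies in no $\frac12$-reliable set, and Theorem 8 gives items 1 and 2.

The model $M'_y$ has states $q_0,q_1$ of priorities $0,1$. At $q_1$, action $a$ loops with reward 1 and action $b$ leads to $q_0$. The only action at $q_0$ leads to $q_1$ with probability $y$ and loops otherwise. All other rewards are 0.

The memory values with which a run can be at $q_1$ do not depend on $y$. From each of them, $b$ is eventually played with probability 1. The waiting time is an absorption time of a finite Markov chain that does not depend on $y$. Given the past, it is therefore stochastically dominated by a fixed variable of finite mean $\lambda$. The stays at $q_0$ are independent and geometric with mean $1/y$. The strong law of large numbers gives $\mathrm{MP}\le\lambda y$. ∎

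## 6 Conclusion

The main theorems of [14] do not need the support, and Theorem 8 determines exactly which prior knowledge makes learning possible.

Several questions remain. Our strategies are slow: $1/c$ is exponential in the size of the arena, and $\sigma_{\rm as}$ may need a number of rounds exponential in $1/\varepsilon$. Theorem 8 concerns the existence of strategies, and we do not characterize learnability by computable or finite-memory ones. Finally, as in [14], we do not optimize the choice of the MEC in which the run ends.

## A Proofs of Lemmas 2 and 3

These arguments are standard; for the bound on $h$, compare [11]. We write $q_t,a_t,r_t$ for the state, action and reward at step $t$. Averages of bounded martingale differences tend to 0 almost surely, by Azuma's inequality and the Borel–Cantelli lemma.

*Proof of Lemma 2.* Put $Y_t=r_t+h(q_{t+1})-L^M_h(q_t,a_t)$ if $(q_t,a_t)\in C$, and $Y_t=0$ otherwise. These are bounded martingale differences. If $\mathrm{Inf}\subseteq C$, then for all large $t$,
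$$r_t\le g+h(q_t)-h(q_{t+1})+Y_t .$$
Averaging gives $\mathrm{MP}\le g$ almost surely. In particular $\mathrm{Val}_M(C)\le g$, and by (F3) the choice $g=\mathrm{Val}_M(C)$ is possible.

For item 2, cut the run into blocks of $H$ steps. Given the past, each block has expected average reward at least $u^M_H(\mu)$. Apply the same martingale law to the blocks. ∎

*Proof of Lemma 3.* Let $g=\mathrm{Val}_X(C)$, take $h$ from (F3) for $X$, and let $f$ select maximizing actions.

Fix $q,q'\in Q_C$. From any state of $Q_C$, aiming along shortest heavy paths in $C$ reaches $q'$ within $n$ steps with probability at least $\pi^n$. So the expected time from $q$ to $q'$ is at most $D$. The process $\sum_{i<t}(r_i-g)+h(q_t)$ is a supermartingale with bounded increments, and $r_i-g\ge-\Lambda$. Optional stopping gives $h(q)\ge h(q')-\Lambda D$.

Hence the numbers $r_X(e,q')+h(q')$, over the transitions of $C$, lie in an interval of length $\Lambda(D+1)$. Put $\xi=\eta\Lambda(D+1)$. Then $|L^M_h-L^X_h|\le\xi$ on $C$, and Lemma 2(1) gives $\mathrm{Val}_M(C)\le g+\xi$.

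We also have $L^M_h(q,f(q))\ge g-\xi+h(q)$. The mean of $L^M_h(q,\cdot)$ under $\mu=\mu_{C,f,\eta}$ is smaller by at most $\xi$. Summing over $H$ steps yields
$$u^M_H(f)\ge g-\xi-\Lambda D/H,\qquad u^M_H(\mu)\ge g-2\xi-\Lambda D/H .$$
The first inequality, with Lemma 2(2) and $H\to\infty$, gives $\mathrm{Val}_M(C)\ge g-\xi$. The second, with $g\ge\mathrm{Val}_M(C)-\xi$, gives the remaining claim. ∎

## B Proof of Theorem 5

Rounding the rewards does not change the behaviour of the strategies. It does not increase $\mathrm{MP}$, and it lowers each value by at most $1/J$. We therefore assume that rewards are multiples of $1/J$, and prove (G) with $5/J$ in place of $\varepsilon$.

Call a round *final* if it is never aborted. Phases 1–3 have bounded length, so a final round reaches phase 4.

**Claim B.1.** *Almost surely, if a round with candidate $C$ is final, then $\mathrm{Inf}=C$, the set $C$ is a GEC, and the round started in the SCC containing $Q_C$.*

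*Proof.* Phase 2 traces a closed walk through all of $Q_C$ using only pairs of $C$. In phase 4 only pairs of $C$ are played, and $\mu$ gives each of them positive probability. So, almost surely, $\mathrm{Inf}$ is an EC inside $C$ that contains every pair of $C$ at each of its states. Following the closed walk shows $\mathrm{Inf}=C$. The two tests of phase 1 give the other assertions. ∎

**Claim B.2.** *Let $C^*$ be a $\pi$-connected GEC with a selector $f^*$. Suppose its SCC $U$ is strongly connected by heavy transitions. Then a round starting in $U$ passes phase 1 with $(C,f)=(C^*,f^*)$ with probability at least $c$.*

*Proof.* Consider the following script. Follow shortest heavy paths to $Q_{C^*}$, back to the starting state, and to $Q_{C^*}$ again. Play pairs of $C^*$ until step $3n$. In the remaining $mn$ steps, proceed as follows.

- At a state $q$ with a pair of $C^*$ not yet played in these steps, play such a pair, taking $f^*(q)$ first.
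- At other states, move along a shortest heavy path in $C^*$ to such a state.
- Once all pairs of $C^*$ have been played, play any of them.

Each new pair takes at most $n$ steps, so the script passes phase 1 with $(C^*,f^*)$. At each step it prescribes an action and possibly a heavy transition. Uniform play complies with conditional probability at least $\pi/|A|$ per step. ∎

**The parity objective.** Every run of $\sigma_{\rm sure}$ starts at most $n$ schedules, and so has finitely many rounds. If one round is final, the run stays in $Q_C$ and sees its least priority, which is even, in every window. Otherwise the run eventually follows $\sigma_{\rm par}$ forever, and Lemma 4 applies.

Now consider $\sigma_{\rm as}$ in an almost-surely-good model. By (F1), every bottom SCC contains a GEC. A round that starts in a bottom SCC is final with probability at least a positive constant depending on $M$, for the following reasons.

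- The script of Claim B.2, with the least transition probability of $M$ in place of $\pi$, proposes a GEC.
- Each "go to" can then be completed within $n\le W$ steps.
- Phase 3 accepts with probability at least $K^{-J}$, and phase 4 cannot abort.

Every round begins with at least $n$ uniform steps. So almost every run with infinitely many rounds reaches a bottom SCC, and such runs therefore have probability 0. Claim B.1 now shows that $\sigma_{\rm as}$ wins almost surely.

**The mean payoff.** Let $M$ be $\pi$-connected. Fix a weakly good MEC $S$, let $U$ be its SCC, and put $v=V_M(S)$. Rewards are nonnegative, so we may assume $v>5/J$. Put
$$j^*=\lfloor Jv\rfloor-3\in\{2,\dots,J-3\}.$$
By monotonicity, some maximal GEC $C^*\subseteq S$ has value $v$. Lemma 3 with $X=M$ gives a selector $f^*$ with
$$u^M_H(\mu_{C^*,f^*,\eta})\ge v-2/J.\tag{1}$$

If the candidate of a round is an EC, no trial is interrupted. We may then regard all its trials as drawn in advance, independently. By Hoeffding's inequality, the average of the $N$ trials from one state deviates from its mean by more than $1/J$, in a given direction, with probability at most
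$$\exp(-2N/J^2)\le K^{-J}/n.\tag{2}$$

Call a round *right* if it is final with candidate $C^*$. Call it *wrong* if it is final, its candidate is a GEC contained in $S$, and $u^M_H(\mu)<v-5/J$.

**Claim B.3.** *Condition on any history at which a round of level $\ell$ starts in $U$. The round is right with probability at least $\frac c4\min\{1,K^{j^*-\ell}\}$. If $\ell\ge j^*$, it is wrong with probability at most $2K^{j^*-1-\ell}$.*

*Proof.* By Claim B.2, phase 1 yields $(C^*,f^*)$ with probability at least $c$. Each of the at most $nN+1$ "go to" operations then succeeds in any $n$ steps with probability at least $(\pi/|A|)^n$. By the choice of $W$, the probability that some operation fails is at most $1/4$.

By (1) and (2), we have $\hat u\ge v-3/J$, and thus $j\ge j^*$, except with probability $K^{-J}\le1/4$. So phase 2 ends with $j\ge j^*$ with probability at least $1/2$. Phase 3 then accepts with probability at least $\min\{1,K^{j^*-\ell}\}$.

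In phase 4, any $n$ steps visit a state of least priority with probability at least $(\eta\pi/|A|)^n$. Hence any $W'$ steps do so with probability at least $1/2$. The probability that some window fails is at most $\sum_{i\ge2}2^{-i}=1/2$. This proves the first bound.

For the second bound, suppose phase 1 yields a GEC $C\subseteq S$ with $u^M_H(\mu)<v-5/J$. If every state of $Q_C$ had a single available action, then $C=S=C^*$ and $f=f^*$, contradicting (1). So the random choice of phase 3 applies.

Apply (2) to a state that attains $u^M_H(\mu)$. Except with probability $K^{-J}$, a completed phase 2 has $\hat u<v-4/J$, and thus $j\le j^*-1$. The probability of acceptance is therefore at most
$$K^{-J}+K^{j^*-1-\ell}\le2K^{j^*-1-\ell}.\qquad∎$$

Let $E$ be the event $\mathrm{Inf}\subseteq S$. A run has at most one right round, and a right round implies $E$. Sum Claim B.3 over all histories at which a round of level at least $j^*$ starts in $U$. This gives
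$$\mathbb P[\text{some such round is wrong}]\le\frac 8{cK}\,\mathbb P[E]\le\frac\gamma2\,\mathbb P[E].\tag{3}$$

By Claim B.1, on almost every run in $E$ a final round starts in $U$ and has a GEC inside $S$ as its candidate. If that round is not wrong, then $\mathrm{MP}\ge v-5/J$ almost surely, by Lemma 2(2). It remains to bound the probability of the event $E'$ that $E$ holds and there is no final round of level at least $j^*$.

For $\sigma_{\rm as}$, all rounds have level $J$. By Claim B.3, almost surely only finitely many rounds start in $U$. So $\mathbb P[E']=0$.

For $\sigma_{\rm sure}$, consider a run in $E'$ that satisfies the conclusion of Claim B.1. After its first visit to $U$, it never leaves $U$. That visit occurs at time 0, or while $\sigma_{\rm par}$ is followed, or during a round that started outside $U$ and so is not final. In each case a schedule starts at or after the visit. Hence the last schedule runs entirely in $U$, and all its $R$ rounds of level $j^*$ take place and are aborted.

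Let $z$ be the probability that some round starts in $U$. There are at most $n$ schedules, so Claim B.3 gives
$$\mathbb P[E']\le nz(1-c/4)^R .$$
Applied to the first round that starts in $U$, the same claim gives $\mathbb P[E]\ge zcK^{-J}/4$. By the choice of $R$, we get $\mathbb P[E']\le\frac\gamma2\mathbb P[E]$. Together with (3), this proves (G).

**Memory.** The strategy $\sigma_{\rm as}$ stores $C$ and $f$. For the second test of phase 1 it stores two sets of states: those visited so far, and those visited up to the latest visit to the starting state. All this takes $O(m)$ bits.

It also stores a constant number of states and counters, including a running sum and a running minimum for $\hat u$. The counters are bounded by a polynomial in $m,J,H,N,W$. Taking logarithms gives the stated bound. Every random choice is the choice of an action, so the memory updates are deterministic. ∎

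## C Proof of Theorem 8

### C.1 Necessity

Fix $\varepsilon$, put $\gamma=2^{-m-2}$, and let $\sigma$ be a learner for these parameters. Fix a shape $s=(B,T,r)$ and an initial state in $B$.

The strategy $\sigma$ wins almost surely in every $X$ that has to be covered. In item 1, the runs of $X$ have the same law as those of a member of $\mathcal K$. In item 2, every run of $X$ is a run, with the same rewards, of a member of $\mathcal K$ that extends $s$.

For a GEC $C$ of $s$ and $k\ge1$, let $E_{C,k}$ be the event that all pairs played after the first $k$ steps lie in $C$. Put
$$F_{C,k}=\{X\in\Delta_s:\mathbb P_X[E_{C,k}]\ge2\gamma\}.$$

*These sets cover.* Suppose $\sigma$ wins almost surely in $X$. By (F1), some GEC $C$ has $\mathbb P_X[\mathrm{Inf}=C]\ge2^{-m}>2\gamma$. Hence $X\in F_{C,k}$ for all large $k$.

*They are closed.* The probability that steps $k+1,\dots,t$ use only pairs of $C$ is a polynomial in $\delta_X$. The infimum of these polynomials over $t$ is $\mathbb P_X[E_{C,k}]$, which is therefore upper semicontinuous in $X$.

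*They are reliable.* Let $X\in F_{C,k}$, and let $M$ be an $\varepsilon$-decoy for $(X,C)$. The runs in $X$ and $M$ can be coupled so that their first $k$ steps, rewards included, agree except with probability $k\,d(X,M)$. They then continue to agree as long as pairs of $C$ are played. Thus
$$\mathbb P_M[E_{C,k}]\ge2\gamma-k\,d(X,M).$$
By Lemma 2(1), almost no run in $E_{C,k}$ is $\varepsilon$-successful in $M$. So $\mathbb P_M[E_{C,k}]\le\gamma$, and $d(X,M)\ge\gamma/k$. ∎

### C.2 Sufficiency

We construct a strategy that is $2\varepsilon$-successful with probability at least $1-\gamma$.

For each shape, list the given $\varepsilon$-reliable sets as $F_1,F_2,\dots$, with GECs $C_i$ and radii $\rho_i$. Pad finite or missing lists with empty sets of radius 1, which need no GEC.

To *fall back* means to follow a fixed strategy forever. In item 2 this is $\sigma_{\rm par}$. In item 1 it is $\sigma_{\rm as}$, with arbitrary parameters and with all rewards read as 0. By Lemma 4 and Theorem 5(1), it wins in the required sense in every member of $\mathcal K$.

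Put
$$\beta=\frac{\gamma}{(mn+1)(2m+2)},\qquad w(k)=\sqrt{\frac{\ln(2^{n+1}k^2/\beta)}{2k}} .$$
Call an i.i.d. sequence in $Q$ *typical* if, for every $k$, the empirical distribution of its first $k$ terms is within $w(k)$ of its law. Apply Hoeffding's inequality to each subset of $Q$. The probability that the sequence is not typical is then at most $\sum_k\beta/(2k^2)\le\beta$.

**Epochs.** An *epoch* starts at time 0 and after each step that uses a transition for the first time. There are at most $mn+1$ epochs. Unless it has fallen back, the strategy starts afresh in each epoch. "Seen" refers to transitions used before the epoch began.

For an epoch that starts after $t$ steps, let $\Lambda\ge1$ be an integer such that the seen rewards lie in an interval of length $\Lambda$. Put
$$\pi=\frac\beta{t+1},\qquad D=\lceil n\pi^{-n}\rceil,\qquad \eta=\frac{\varepsilon}{3\Lambda(D+1)},\qquad \zeta=(\eta\pi/|A|)^n .$$

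An epoch consists of *errands*. In each errand, a memoryless strategy is followed until a goal is achieved. The $j$-th errand of the epoch has a deadline of $nk_j$ steps, where $(1-\zeta)^{k_j}\le\beta2^{-j}$. If a deadline is missed, the strategy falls back.

The first errand is to play uniformly until the current state lies in a set $B$ whose seen outgoing transitions and rewards form a shape $s=(B,T,r)$. The run then stays in $B$ until the epoch ends.

**The confidence region.** Let $\hat\delta_k(e)$ be the empirical distribution of the first $k$ outcomes of $e$ in the epoch. The region $\mathcal R$ consists of those $X\in\Delta_s$ whose transition probabilities are all at least $\pi$ and which satisfy
$$\|\delta_X(e)-\hat\delta_k(e)\|\le w(k)$$
for all $e\in P_B$ and all $k$ for which $\hat\delta_k(e)$ is already defined. The region is compact and decreases with time. If it becomes empty, the strategy falls back.

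**Stages.** After the first errand, the strategy goes through stages $i=1,2,\dots$, using the list for $s$.

- **(a)** Choose $N_i\ge1$ with $2w(N_i)<\min\{\rho_i,\eta\}$. Play every pair of $P_B$ at least $N_i$ more times. Each required play is the goal of one errand of uniform play.
- **(b)** If $\mathcal R\cap F_i=\emptyset$, go to stage $i+1$. Otherwise pick $X_i\in\mathcal R$, and let $f$ be the selector of Lemma 3 for $X_i$ and $C_i$. Reach $Q_{C_i}$ by an errand of uniform play. Then follow $\mu_{C_i,f,\eta}$ in an endless sequence of errands, whose goals are to play the pairs of $C_i$ in cyclic order. Go to stage $i+1$ as soon as $\mathcal R\cap F_i=\emptyset$.

Fix $M\in\mathcal K$. It extends every shape that the strategy finds.

**The parity objective.** Runs that fall back are won in the required sense. Consider the last epoch of a run that does not fall back. All deadlines are met, and by compactness some $X$ lies in $\mathcal R$ at all times. If $X\in F_i$, no stage after the $i$-th is started.

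In item 2, the sets $F_i$ cover $\Delta_s$, so there is a last stage on every such run.

In item 1, suppose there are infinitely many stages. Then every pair of $P_B$ is played infinitely often. Since $w(k)\to0$, the strong law of large numbers gives $d(X,M)=0$ almost surely. So $X\in\mathcal K_s$ lies in some $F_i$, a contradiction. Hence there is almost surely a last stage.

If stage $i$ is the last, its part (b) completes infinitely many errands. So $\mathrm{Inf}=C_i$, and the run satisfies the parity objective.

**The mean payoff.** We exclude three events.

1. *Some transition, of probability $x$ say, is used within the first $\beta/x$ steps.* This has probability at most $mn\beta$. Outside this event, in every epoch all seen transitions have probability at least that epoch's $\pi$.

2. *A deadline is missed in an epoch whose seen transitions all have probability at least $\pi$.* During an errand, some path of fewer than $n$ seen transitions, followed by at most one action, achieves the goal or ends the epoch. For the first errand, this holds because a bottom SCC of the seen graph either forms a shape or contains a state with an untried pair. For the other errands, it holds because $B$ and $C_i$ are strongly connected. The errand's strategy realizes such a path with probability at least $\zeta$. So this event has probability at most $(mn+1)\beta$.

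3. *Some sample sequence is not typical.* For each epoch and each pair $e$, draw the outcomes of $e$ in advance, as an i.i.d. sequence independent of the past. If $e$ has a seen successor, also consider the subsequence of outcomes that are seen successors. It is i.i.d., and its law is $\delta_M(e)$ conditioned on those successors. The probability that one of these sequences is not typical is at most $2m(mn+1)\beta$.

The three events have total probability at most $\gamma$. Assume that none of them occurs.

In an epoch with shape $s$, let $X^*\in\Delta_s$ be obtained by conditioning each $\delta_M(e)$ on the seen successors. Its transition probabilities are at least $\pi$. While the epoch lasts, the observed outcomes of $e$ form a prefix of both sequences in event 3. So $X^*\in\mathcal R$ at all times, and also
$$\|\hat\delta_k(e)-\delta_M(e)\|\le w(k).\tag{4}$$
In particular, the strategy never falls back.

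Let $i$ be the last stage of the last epoch, which exists almost surely. The sets $\mathcal R\cap F_i$ are compact, nonempty and decreasing, so they have a common point $X$. By (4),
$$d(X,M)\le2w(N_i)<\rho_i .$$
Every $e\in C_i$ is played infinitely often, so (4) also gives $\delta_X(e)=\delta_M(e)$. Thus $C_i$ is a GEC of $M$, with the same transitions and rewards as in $s$.

Since $F_i$ is reliable, $M$ is not an $\varepsilon$-decoy for $(X,C_i)$. For the MEC $S$ containing $C_i$, this means
$$\mathrm{Val}_M(C_i)\ge V_M(S)-\varepsilon .$$
Finally, $d(X_i,M)\le2w(N_i)<\eta$, and the run eventually follows $\mu_{C_i,f,\eta}$ forever. Lemmas 3 and 2(2), with $H\to\infty$, give $\mathrm{MP}\ge\mathrm{Val}_M(C_i)-\varepsilon$ almost surely. Here we discard one null set for each of the countably many histories at which such a strategy can be adopted. The run is therefore $2\varepsilon$-successful. ∎

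## D Proofs of Corollaries 9–12

*Proof of Corollary 9.* Every point of a reliable set forms a reliable singleton.

For the converse, $\mathrm{Val}_M(C)$ is first-order definable by Lemma 2(1). There are finitely many supports, so being a decoy is definable too. Fix $\varepsilon$, $s$, $C$ and $k$. By quantifier elimination [17], the set of $X\in\Delta_s$ for which all $\varepsilon$-decoys for $(X,C)$ are at distance at least $1/k$ is a finite union of sets given by polynomial equations and strict inequalities. It is therefore a countable union of closed sets, each of them reliable. As $C$ and $k$ vary, these sets cover every $X$ whose singleton is reliable.

The pointwise condition is a first-order sentence over the reals, because $B$, $T$ and $C$ range over finite sets. So is the necessary requirement that all members of $\mathcal K$ be good, since goodness is a decidable property of the support. Such sentences are decidable [17]. ∎

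The other three proofs share one observation.

**Claim D.1.** *Let $\mathcal G$ be a nonempty family of GECs of a shape $s$. Suppose that for every $X\in\Delta_s$, the following holds for all $M\in\mathcal K$ that extend $s$ and are close enough to $X$: the members of $\mathcal G$ have the same transitions in $M$ as in $s$, and they are exactly the GECs of one MEC of $M$. Then, for every $\varepsilon$, countably many $\varepsilon$-reliable sets cover $\Delta_s$.*

*Proof.* Given $X$, choose $C\in\mathcal G$ with $\mathrm{Val}_X(C)$ maximal. By Lemma 3, the values of the members of $\mathcal G$ are continuous at $X$. So there is $\rho>0$ such that every $M\in\mathcal K$ extending $s$ with $d(X,M)<2\rho$ has $\mathrm{Val}_M(C)\ge V_M(S)-\varepsilon$, where $S$ is the MEC containing $C$.

By the triangle inequality, the closed ball of radius $\rho$ around $X$ is $\varepsilon$-reliable. Since $\Delta_s$ is a separable metric space, countably many of these balls cover it. ∎

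*Proof of Corollary 10.* Let $s=(B,T,r)$ be a shape for which Theorem 8 requires a nonempty set to be covered. Some $X\in\Delta_s$ inherits almost-sure goodness from a member of the class, as in Sect. C.1. So $s$ has a GEC, by (F1).

For any $X\in\Delta_s$, a member of the class that extends $s$ at distance less than $\pi$ from $X$ has exactly the transitions $T$ on $P_B$. Then $P_B$ is one of its MECs. Apply Claim D.1 to the family of all GECs of $s$, and then Theorem 8. ∎

*Proof of Corollary 11.* Let $S$ be a weakly good MEC of $T$. Restrict the arena to $S$, and let $\mathcal K$ consist of all models on it with the support inherited from $T$. If $\mathcal K_s\ne\emptyset$, then $s$ has this whole support, and Claim D.1 applies to the family of all its GECs. Theorem 8(1) gives a learner $\tau_S$ that plays only pairs of $S$.

We combine these learners as in [14, Thm. 21]. Play uniformly until a state of some weakly good MEC $S$ is reached, and then follow $\tau_S$ forever. Such a state is reached almost surely, because the pairs of each bottom SCC form a weakly good MEC. Up to a null set, $\mathrm{Inf}\subseteq S$ holds exactly when $\tau_S$ is started. Both guarantees now follow from those of $\tau_S$. ∎

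*Proof of Corollary 12.* The shapes extended by members of the class are those with $T'\subseteq T$ and rewards in $[0,1]$. Conditions (a) and (b) do not depend on the rewards.

If (a) holds for a GEC $C$, no member of the class agrees on $C$ with any $X\in\Delta_s$. There are then no decoys, and $\Delta_s$ itself is reliable. If (b) holds, Claim D.1 applies to the family of GECs of $T$. So the condition is sufficient, by Theorem 8(2).

Suppose both (a) and (b) fail for some $B$ and $T'$. Give reward 0 to intact pairs and reward 1 to all others. Let $s$ be the resulting shape, and fix $X\in\Delta_s$. Choose models $M_k$ with support $T$ and these rewards, equal to $X$ on intact pairs, such that $d(X,M_k)\to0$.

Since (a) fails, every GEC of $s$ consists of intact pairs and has value 0. Since (b) fails, some GEC $C^*$ of $T$ contains a pair that is not intact. A shortest path in $C^*$ to a state with such a pair uses only intact pairs, whose probabilities do not depend on $k$. So uniform play in $C^*$ earns a reward of 1 within any $n$ steps with probability at least some $\kappa>0$ independent of $k$. Lemma 2(2) gives $\mathrm{Val}_{M_k}(C^*)\ge\kappa/n$.

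For $\varepsilon<\kappa/n$, every $M_k$ is thus an $\varepsilon$-decoy for $(X,C)$, for every GEC $C$ of $s$. Hence $X$ lies in no $\varepsilon$-reliable set, and by Theorem 8(2) the class is not surely learnable. ∎
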